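# Exact Iteration Complexity of Online Inference for Sample-averaged Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-averaged Q-learning evaluates the Bellman operator on a fresh batch in every iteration. Batches can be simulated in parallel, whereas iterations cannot. In this paper, we determine how few iterations suffice for a valid confidence interval. We consider all procedures that see a batch only through the sample-averaged operator at a bounded table, or through another summary too short to name a state. They may request many batches at once and have unlimited memory and computation. When the state and action spaces are polynomially larger than the number $N$ of samples per pair, the shortest uniformly valid interval for an optimal Q-value after $T$ iterations has asymptotic length exactly $\gamma^T/(1-\gamma)$. Sample-averaged Q-learning with unit step size attains this length. For policy evaluation the answer is very different. Once $N$ exceeds a polynomial in the horizon and $\log|\mathcal S|$, a new algorithm attains the minimax error rate in $O(1+\log|\mathcal S|/\log N)$ iterations, and we prove a matching lower bound. We also give a batch schedule for efficient estimation and random scaling with the asymptotically smallest number of iterations.

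## 1 Introduction

Reinforcement learning (RL) is increasingly used in settings where an estimated value has to come with a confidence interval. When a simulator is available, samples can be generated in parallel, and the scarce resource is the number of updates that must wait for one another. Panda et al. (2026) study inference for sample-averaged Q-learning, which replaces the single sample in each update by an average over a fresh batch. They compare batch sizes at an equal number of iterations, and they leave open how to obtain an efficient estimator when the batch size diverges. Both points lead to one question: how far can larger batches replace iterations?

Even with infinite batches, the Q-learning recursion is only guaranteed to shrink its error by the discount factor $\gamma$ in each iteration. This might be a weakness of the recursion alone. A procedure could evaluate many tables in one iteration, choose them at random, and process the answers in any way. Lower bounds that fix the form of the update do not exclude a gain from such methods.

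Our main contribution is to show that the answer depends on whether the problem involves control.

- **For optimal Q-values, no gain is possible.** The rate $\gamma^T$ is optimal among all such procedures, including its leading constant (Theorem 1). A procedure that may record its transitions needs only one iteration. Up to a logarithmic factor in the iteration count, the lower bound persists with three actions, arbitrary allocation of samples and Monte Carlo rollouts (Theorem 2).
- **For policy evaluation, the horizon disappears from the iteration count.** The same sample averages give the minimax error rate in a bounded number of iterations when the state space is polynomial in the sample budget (Theorem 3).

The maximum over actions is therefore what makes sample-averaged Q-learning sequential. We also construct an efficient estimator with diverging batches whose iteration count meets the lower bound (Theorem 4).

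Section 2 discusses earlier work, and Section 3 defines the class of procedures. Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2 Literature Review

Work on inference for stochastic approximation usually lets the number of iterations grow polynomially with the sample size. Lee et al. (2022) use a functional central limit theorem (FCLT) to build random scaling intervals for stochastic gradient descent. Li et al. (2023) prove an FCLT for averaged Q-learning and identify the efficient covariance. Xie and Zhang (2022) treat constant step sizes, and Panda et al. (2026) extend their analysis to batches. These last two FCLTs are centered at the stationary mean, which can differ from the optimal Q-function (Zhang et al., 2024). Panda et al. (2024) allow polynomially growing batches, at the price of an inflated variance.

A second line of work concerns the cost of estimation. Kearns and Singh (1999) analyze the unit step size recursion under the name phased Q-learning. Azar et al. (2013) show that the model-based estimator has minimax sample complexity, and Wainwright (2019) attains the same rate with variance-reduced Q-learning. Goyal and Grand-Clément (2023) and Lee and Ryu (2023) prove iteration lower bounds for value iteration under span conditions on the iterates. Salgia and Chi (2024) show that local Q-learning with periodic averaging needs nearly $1/(1-\gamma)$ rounds to benefit from parallelism, for two families of step sizes. Our lower bounds restrict only what is observed about a batch. Jin et al. (2025) reduce the number of exact matrix-vector products by using recorded transitions. Sun et al. (2019) define model-free algorithms by their access to states through value functions, and separate them from model-based algorithms in sample complexity under function approximation. Our separation is tabular and concerns iterations.

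Our proofs borrow several ideas. Instances that reveal one layer per round appear in Nemirovski (1994) and in the hidden pointer chasing of Assadi et al. (2019). Our treatment of short summaries is related to statistical query lower bounds (Feldman et al., 2017) and chi-square contraction (Acharya et al., 2020). We use the second moment method for mixtures (Ingster and Suslina, 2003). The evaluation algorithm uses the operator splitting identity of Rakhsha et al. (2022), fits a model to expectations as in Rakhsha et al. (2024), and amplifies a random start as in the noisy power method (Hardt and Price, 2014).

## 3 Problem Setup

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $P$, random reward $R$ with mean $r$, and discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. The letter $C$ denotes an absolute constant that may change between occurrences.

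**Assumption A1** (Bounded reward). For every pair $(s,a)$, we have $0\le R(s,a)\le1$ almost surely.

The optimal Q-function $Q^*$ is the fixed point of
$$\mathcal T(Q)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\max_{a'}Q(s',a'),$$
and $V^*(s)=\max_aQ^*(s,a)$. A generative model supplies independent samples. A batch $(R_i,S_i')_{i\le B}$ from the pair $(s,a)$ gives the sample-averaged operator
$$\widehat{\mathcal T}(Q)(s,a)=\frac1B\sum_{i=1}^B\Big\{R_i+\gamma\max_{a'}Q(S_i',a')\Big\}.\tag{1}$$
Sample-averaged Q-learning draws a fresh batch of size $B_t$ from every pair and sets
$$Q_t=(1-\eta_t)Q_{t-1}+\eta_t\widehat{\mathcal T}_t(Q_{t-1}).\tag{2}$$
We compare it with the following class.

**Definition 1.** Let $\Gamma\ge1$. A *$(T,N,\Gamma)$-procedure* runs for $T$ iterations and uses at most $N$ samples from each pair in total. At the start of an iteration it requests any number of fresh batches, of any sizes, from each pair. For each batch it specifies one *report*, which is either

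- **(R1)** the exact real number (1), for a table $Q$ with $\|Q\|_\infty\le\Gamma$, or
- **(R2)** any possibly randomized function of the batch with at most $\Gamma$ possible values.

The requests may differ between batches. They may depend on the procedure's own randomness and on all reports from earlier iterations. This randomness and the reports form the *record*, and the output is any function of the record.

Reports of type (R1) cover (2) with adaptive step and batch sizes. They also cover iterate averaging, momentum, anchoring, Anderson acceleration and independent ensembles, as long as the tables are bounded by $\Gamma$. Methods that evaluate several tables on one batch, such as variance reduction, fall under (R2) once the result is rounded to $\log_2\Gamma$ bits. Methods that store transitions are covered only when $\Gamma$ is large enough to name a state.

An interval for a Q-value is *honest* if it has coverage at least $1-\alpha$ for every MDP on $(\mathcal S,\mathcal A,\gamma)$ that satisfies Assumption A1.

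**Definition 2.** A class of procedures *cannot resolve $\Delta$ at level $\kappa$* if there are a pair $x_0$, a number $q$ and two priors on MDPs satisfying Assumption A1 with the following properties. We have $Q^*(x_0)\le q$ under the first prior and $Q^*(x_0)\ge q+\Delta$ under the second. For every procedure in the class, the two laws of the record are within $\kappa$ in total variation.

In that case every estimator has error at least $\Delta/2$ with probability at least $(1-\kappa)/2$ on some MDP. Moreover, under the first prior, an honest interval meets $(-\infty,q]$ with probability at least $1-\alpha$ and meets $[q+\Delta,\infty)$ with probability at least $1-\alpha-\kappa$. Its length is thus at least $\Delta$ with probability at least $1-2\alpha-\kappa$.

## 4 Theoretical Results

Throughout this section, $\kappa,\alpha\in(0,1)$ and $\Theta=2NT/\kappa$.

### 4.1 Iteration complexity for sample-averaged Q-learning

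**Theorem 1.** *Under Assumption A1, the following hold.*

1. *If $|\mathcal A|\ge\Theta^{C}$ and $|\mathcal S|\ge\Gamma\Theta^{C}$, then $(T,N,\Gamma)$-procedures cannot resolve*
$$(1-\kappa)\,\frac{\gamma^T}{1-\gamma}$$
*at level $\kappa$.*
2. *Let $N\ge T$. The recursion (2) with $Q_0\equiv H/2$, $\eta_t=1$ and $B_t=\lfloor N/T\rfloor$ is a $(T,N,H)$-procedure. With probability at least $1-\alpha$,*
$$\|Q_T-Q^*\|_\infty\le\frac{\gamma^T}{2(1-\gamma)}+H^2\sqrt{\frac{T\log(2|\mathcal S||\mathcal A|T/\alpha)}{N}}.$$
3. *If $\Gamma\ge|\mathcal S|$ and $N\ge2$, some $(1,N,\Gamma)$-procedure has error at most $H^2\sqrt{2\log(4|\mathcal S||\mathcal A|/\alpha)/N}$ with probability at least $1-\alpha$.*

Part 1 is our main result. Parts 2 and 3 are standard, and they show that it is sharp in two ways. Part 2 matches its constant. Part 3 locates the threshold in the length of a report. With $\log_2|\mathcal S|$ bits, one iteration is enough. With $C\log_2\Theta$ fewer bits, no procedure improves on (2) in the worst case.

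To state the limit, fix $\gamma$ and $\alpha<1/2$, and let $N\to\infty$ with
$$\Gamma\ge H,\qquad|\mathcal A|\ge N^{3C},\qquad|\mathcal S|\ge\Gamma N^{3C},\qquad\log(|\mathcal S||\mathcal A|)=N^{o(1)},\tag{3}$$
where $C$ is the constant of part 1. Let $L(T,N)$ be the infimum of the numbers $L$ such that some $(T,N,\Gamma)$-procedure returns, for every pair, an honest interval of length at most $L$. For fixed $\kappa$, large $N$ and $T\le N$, we have $\Theta\le N^3$. Parts 1 and 2 therefore give the following.

**Corollary 1.** *In the regime (3), $L(T,N)\to\gamma^T/(1-\gamma)$ for every fixed $T$. If $T$ grows with $N$ and $L(T,N)\le N^{-1/2+o(1)}$, then*
$$T\ge(1-o(1))\frac{\log N}{2\log(1/\gamma)}.$$

A single iteration can thus be worth exponentially many samples. Take $|\mathcal S|=|\mathcal A|$, $\Gamma=H$ and a fixed target length strictly between $\gamma^{T+1}H$ and $\gamma^TH$. With $T+1$ iterations, $O(\log|\mathcal S|)$ samples per pair suffice. With $T$ iterations, $|\mathcal S|^{\Omega(1)}$ are necessary.

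Theorem 1 uses many actions and a separate budget for each pair. The next result removes both features. A *rollout* starts at any pair, follows any history-dependent policy for any number of steps, and reports one of at most $\Gamma$ values. An *extended procedure* runs for $T$ iterations and may request rollouts and reports of type (R1). Its only budget is that the number of rollouts plus the number of (R1) samples is at most $N|\mathcal S||\mathcal A|$.

**Theorem 2.** *Let $|\mathcal A|=d\ge3$ and $j=\lceil C(1+\log(\Gamma\Theta)/\log d)\rceil$. On a state space of size polynomial in $d\Gamma\Theta$, extended procedures cannot resolve $(1-\kappa)\gamma^{(T+2)(j+1)}H$ at level $\kappa$.*

With three actions, the lower bound on the iteration count loses a logarithmic factor. With $d\ge\Gamma\Theta$ actions, it loses a constant factor.

### 4.2 Iteration complexity for policy evaluation

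Policy evaluation is the case of a single action. The recursion (2) is no faster in this case, as a deterministic chain shows. Other procedures are much faster.

**Theorem 3.** *Let $|\mathcal A|=1$, and let Assumption A1 hold.*

1. *Put $\ell=\log(2|\mathcal S|N/\alpha)$, and suppose that $N\ge(CH\ell)^C$. There is a polynomial-time $(T,N,H)$-procedure, using only reports of type (R1), with*
$$T\le12+14\,\frac{\log|\mathcal S|}{\log N},$$
*whose output satisfies $\|\widehat V-V^*\|_\infty\le C\sqrt{H^3\ell/N}$ with probability at least $1-\alpha$.*
2. *If $|\mathcal S|\ge\Gamma\Theta^{CT}$, then $(T,N,\Gamma)$-procedures that use only reports of type (R1) cannot resolve $(1-\kappa)\gamma^TH$ at level $\kappa$.*

Up to the logarithmic factor, the error in part 1 is the minimax rate with full access to the samples (Pananjady and Wainwright, 2021). It gives honest intervals of that length. By part 2, the order $\log|\mathcal S|/\log N$ is necessary until it exceeds the number of iterations that (2) needs anyway.

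The algorithm evaluates the operator on many random tables and fits a transition matrix to the answers. It then magnifies the prediction errors of this matrix to form the next random tables. Each iteration improves the alignment of these tables with the true value function by a power of $N$. In the instances of Theorem 1 this amplification fails, because the informative action at each state is hidden among many uninformative ones.

### 4.3 Online inference via Random Scaling

We now attain the iteration count of Corollary 1 with an efficient estimator. Fix $\gamma$, and let $M\to\infty$ with $M=o(\log N)$. Put
$$T_0=\Big\lceil\frac{\log N}{2\log(1/\gamma)}\Big\rceil,\qquad B=\Big\lfloor\frac N{M+2}\Big\rfloor.$$
Run (2) from $Q_0\equiv H/2$ with $\eta_t=1$ for $T_0+M$ iterations. Use $B_t=\lceil(1-\gamma)\gamma^{T_0-t}B\rceil$ for $t\le T_0$ and $B_t=B$ afterwards. For large $N$, this takes at most $N$ samples per pair. Define
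$$\bar Q=\frac1M\sum_{k=1}^MQ_{T_0+k},\qquad\widehat D(x)=\frac1{M^3}\sum_{k=1}^M\Big\{\sum_{i=1}^k\big(Q_{T_0+i}(x)-\bar Q(x)\big)\Big\}^2.$$

**Theorem 4.** *Under Assumption A1, the following hold.*

1. *In the regime (3), $\|\bar Q-Q^*\|_\infty\le N^{-1/2+o(1)}$ with probability at least $1-\alpha$, uniformly over MDPs.*
2. *Fix an MDP with a unique optimal action in every state. Let $P^*$ be the transition matrix on pairs under the optimal policy. Let $\Sigma$ be diagonal with entries $\operatorname{Var}(R+\gamma V^*(S')\mid s,a)$, and put $\Omega=(I-\gamma P^*)^{-1}\Sigma(I-\gamma P^*)^{-\top}$. Then*
$$\frac{\sqrt N}{M}\sum_{k=1}^{\lfloor uM\rfloor}(Q_{T_0+k}-Q^*)\Rightarrow\Omega^{1/2}\,\mathbb B(u),\qquad0\le u\le1,$$
*where $\mathbb B$ is a standard Brownian motion. If $\Omega_{xx}>0$, then*
$$\frac{\bar Q(x)-Q^*(x)}{\widehat D(x)^{1/2}}\Rightarrow\mathbb B_1(1)\Big(\int_0^1\{\mathbb B_1(u)-u\mathbb B_1(1)\}^2du\Big)^{-1/2}.$$

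The matrix $\Omega$ is the efficient covariance of Li et al. (2023). The last limit is the usual random scaling pivot, whose quantiles are tabulated by Abadir and Paruolo (1997). The intervals cover $Q^*$ itself, and the diverging batches cause no loss of efficiency.

## 5 Conclusion

We determined how far batches can replace iterations in inference from sample averages. For optimal Q-values in large MDPs, sample-averaged Q-learning with unit step size is exactly optimal. For policy evaluation, the iteration count can be made independent of the horizon. The lower bounds are worst-case statements, and we have not optimized the polynomials in the size and sample conditions. Two questions remain: (i) the exact constant when the number of actions is bounded or samples are allocated freely; (ii) the smallest sample size at which horizon-free evaluation becomes possible.

# Appendix

## A Proof of Theorem 1

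**Upper bounds.** In part 2, all tables stay in $[0,H]$. By Hoeffding's inequality, with probability at least $1-\alpha$, every $\|(\widehat{\mathcal T}_t-\mathcal T)Q_{t-1}\|_\infty$ is at most $H\sqrt{T\log(2|\mathcal S||\mathcal A|T/\alpha)/N}$. The claim follows because $\mathcal T$ is a $\gamma$-contraction and $\|Q_0-Q^*\|_\infty\le H/2$.

In part 3, estimate $r$ by (R1) with $Q=0$ and $\lfloor N/2\rfloor$ samples. Report the next states of $\lfloor N/2\rfloor$ further samples one by one, and solve the empirical MDP. Its error is at most $H(\|\hat r-r\|_\infty+\gamma\|(\widehat P-P)V^*\|_\infty)$, and Hoeffding's inequality applies.

**The hard instances.** Put
$$w=\kappa/2,\qquad\rho=1/\lceil2T/\kappa\rceil,\qquad\varepsilon=\kappa^2/(2N),\qquad\Gamma'=6\Gamma/\kappa.$$
Let $n$ be a multiple of $1/\rho$, and let there be $A$ actions. Both numbers are chosen later. Layers $0,\dots,T-1$ are copies of $[n]$. Layer $T$ is a single state, and $x_0$ is this state with its first action.

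Split $[n]$ into blocks of size $1/\rho$. For $0\le i<T$, let $G_i$ contain one uniformly chosen element of each block. Give each state of $G_i$, $i\ge1$, a uniformly chosen *good action*. All these choices are independent. Let $\mu$ and $\mu_G$ be the uniform laws on $[n]$ and on $G$.

By default, the states of layer 0 are absorbing, and every pair in layer $i\ge1$ moves to layer $i-1$ according to $\mu$. Rewards are uniform on $[0,w]$ and independent of the transition. *Switching on* a layer changes the default as follows.

- In layer 0, it adds $1-w$ to the rewards on $G_0$.
- In a layer $1\le i<T$, it makes the good action of each state of $G_i$ move according to $\mu_{G_{i-1}}$.
- In layer $T$, it makes $x_0$ move according to $\mu_{G_{T-1}}$.

Let $\mathbb P_k$ be the joint law of the random choices and the record when exactly the layers $0,\dots,k-1$ are on. The two priors correspond to $\mathbb P_T$ and $\mathbb P_{T+1}$. Larger spaces are filled with unreachable absorbing states and with actions that are never good. These carry no information.

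We have $Q^*(x_0)=wH/2+(1-w)\gamma^THp$, where $p$ is the largest probability of absorption in $G_0$. Under $\mathbb P_{T+1}$, following good actions gives $p=1$. Under $\mathbb P_T$, absorption in $G_0$ requires one of at most $T$ draws from $\mu$ to land in some $G_i$, so $p\le T\rho\le\kappa/2$. The two values differ by at least $(1-\kappa)\gamma^TH$. It remains to compare the laws of the record.

**Channels.** Replace each (R1) report by its $B$ summands, which only adds information. Every report from a layer $i\ge1$ is then the output $O$ of a *channel*, that is, a Markov kernel applied to the next states $y\in[n]^B$. Each channel has a density $W(o|y)\le1$ with respect to a measure $\nu$ of total mass at most $\Gamma'$. For (R2), take counting measure. For a summand of (R1), take Lebesgue measure on $[-\Gamma,\Gamma+1]$ divided by $w$. Each pair is observed through at most $N$ channels.

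Let $p(o)$ and $p_G(o)$ be the output densities for i.i.d. inputs from $\mu$ and from $\mu_G$, and put
$$\chi(W,G)=\int\frac{p_G(o)^2}{p(o)}\,\nu(do).$$

**Lemma 1.** *Fix a channel with batch size $B\le N$. Let $G$ have the law of $G_0$, and let $z\in(0,1]$.*

1. *If $m\ge\Gamma'$ is an integer and $n\ge4N^2m/(z\rho^3)$, then $\mathbb P\{\chi(W,G)>e^z\}\le e^{-zm/2}$.*
2. *If $B=1$, then $\mathbb P\{\chi(W,G)>e^z\}\le\exp(\Gamma'/2-z\rho^2n/2)$.*

*Proof.* Put $g=\mathbf 1_G/\rho$. Draw $Y\sim\mu^{\otimes B}$ and its output $O$, and let $Y'$ be a conditionally independent copy of $Y$ given $O$. Since $p_G/p=\mathbb E[\prod_lg(Y_l)\mid O]$, we have
$$\chi(W,G)=\mathbb E\prod_{l\le B}g(Y_l)g(Y_l').$$
For every $\phi\ge0$, bounding the factor $W(o|Y')$ in the joint density by one gives
$$\mathbb E\,\phi(Y,Y')\le\Gamma'\max_y\,\mathbb E_{Y''\sim\mu^{\otimes B}}\,\phi(y,Y'').\tag{4}$$

For part 1, take $m$ independent copies of $(Y,Y')$ and list their $2Bm$ entries in order. Let $J$ count the entries equal to an earlier entry. Every set $F$ satisfies $\mathbb P(F\subseteq G)\le\rho^{|F|}$, so $\mathbb E_G\chi^m\le\mathbb E\rho^{-J}$.

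Reveal the copies one at a time, and let $F$ be the set of entries of the earlier copies. The next copy adds at most $u+u'+v$ to $J$, where

- $u$ counts the indices $l$ with $Y_l\in F\cup\{Y_1,\dots,Y_{l-1}\}$,
- $u'$ is the same count for $Y'$, and
- $v$ counts the indices $l$ with $Y'_l\in\{Y_1,\dots,Y_B\}$.

Put $x=2N^2m/(\rho^3n)\le z/2$. Both $Y$ and $Y'$ have law $\mu^{\otimes B}$, so
$$\mathbb E\rho^{-3u}=\mathbb E\rho^{-3u'}\le\big(1+2Bm\rho^{-3}/n\big)^B\le e^x.$$
Applying (4) with $\phi=\rho^{-3v}-1$ gives
$$\mathbb E\rho^{-3v}\le1+\Gamma'\{(1+B\rho^{-3}/n)^B-1\}\le1+\Gamma'x/m\le e^x.$$
By Hölder's inequality, each copy contributes a factor of at most $e^x$. Hence $\mathbb E_G\chi^m\le e^{zm/2}$, and Markov's inequality proves part 1.

For part 2, let $\Pi f=\mathbb E[f(Y)\mid O]$, an operator from $L^2(\mu)$ to $L^2(p\,d\nu)$. Then $\chi-1=\|\Pi(g-1)\|^2$. The singular values of $\Pi$ satisfy $s_i\le1$ and
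$$\sum_is_i^2=\int\frac{\mathbb E\,W(o|Y)^2}{p(o)}\,\nu(do)\le\Gamma'.$$
Hoeffding's lemma, applied to each block, gives
$$\mathbb E_G\exp\langle f,g-1\rangle_\mu\le\exp\{\|f\|_\mu^2/(4\rho^2n)\}.$$
Following Hsu et al. (2012), let $\xi$ be a standard Gaussian vector in the range of $\Pi$. Then
$$\mathbb E_Ge^{\rho^2n(\chi-1)/2}=\mathbb E_\xi\mathbb E_Ge^{\rho\sqrt n\langle\Pi^*\xi,\,g-1\rangle_\mu}\le\mathbb E_\xi e^{\|\Pi^*\xi\|_\mu^2/4}=\prod_i(1-s_i^2/2)^{-1/2}\le e^{\Gamma'/2}.$$
Since $\chi>e^z$ implies $\chi-1>z$, Markov's inequality proves part 2. ∎

Lemma 1 concerns channels chosen independently of $G$. The record does contain information about the later sets $G_i$. The next lemma bounds this information, and its bound improves as $A$ grows.

**Lemma 2.** *Let $0=z_0\le z_1\le\dots\le z_T=\varepsilon$. Suppose that every available channel satisfies $\mathbb P\{\chi(W,G)>e^{z_t}\}\le\pi_t$ for $1\le t\le T$. Then the total variation distance between $\mathbb P_T$ and $\mathbb P_{T+1}$ is at most*
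$$\frac\kappa2+\sum_{t=1}^T\Big[TnAN\,\pi_t\Big(1+\frac{e^{Nz_{t-1}}-1}{A}\Big)^{nT}\Big]^{1/2}.\tag{5}$$

*Proof.* Call a channel *bad* if it is used in iteration $t$, on a pair in a layer $i\ge t$, and $\chi(W,G_{i-1})>e^{z_t}$. Let $F_t$ be the event that iteration $t$ uses a bad channel. This event is determined by the sets $G_i$ and by the record of the first $t-1$ iterations. Under $\mathbb P_{t-1}$, the sets $G_{t-1},\dots,G_{T-1}$ are independent of the record. Therefore
$$\mathbb P_{t-1}(F_t)\le TnAN\pi_t.\tag{6}$$
The event $F_1$ has the same probability under every $\mathbb P_k$, so $\mathbb P_T(F_1)$ is at most the first summand of (5).

Let $t\ge2$. Condition on the procedure's randomness, on all the sets $G_i$, and on the good actions in layers below $t-1$. Let $\mathcal G$ be the set of states of $G_{t-1},\dots,G_{T-1}$, so that $|\mathcal G|\le nT$. On the first $t-1$ iterations, the likelihood ratio of $\mathbb P_T$ to $\mathbb P_{t-1}$ is
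$$\mathcal L=\mathbb E_{\mathbf a}\prod_{y\in\mathcal G}\mathcal L_{y,a_y}.$$
Here the $a_y$ are independent uniform actions. For $y$ in layer $i$, the term $\mathcal L_{y,a}$ is the product of $p_{G_{i-1}}/p$ over the reports from $(y,a)$. Define $\widetilde{\mathcal L}$ in the same way, with the factor of each bad channel replaced by one. Then $\widetilde{\mathcal L}=\mathcal L$ outside $F_1\cup\dots\cup F_{t-1}$.

Fix two assignments $\mathbf a$ and $\mathbf a'$, and consider $\prod_y\widetilde{\mathcal L}_{y,a_y}\widetilde{\mathcal L}_{y,a'_y}$ under $\mathbb P_{t-1}$. Reveal the reports in order. A factor that appears once has conditional mean one. A factor that appears twice has conditional second moment at most $e^{z_{t-1}}$. At most $N\,\#\{y:a_y=a'_y\}$ factors appear twice. Dividing the running product by $e^{z_{t-1}}$ at each squared factor gives a supermartingale, so
$$\mathbb E_{t-1}\widetilde{\mathcal L}^2\le\mathbb E_{\mathbf a,\mathbf a'}\,e^{Nz_{t-1}\#\{y:\,a_y=a'_y\}}\le\Big(1+\frac{e^{Nz_{t-1}}-1}{A}\Big)^{nT}.$$
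Now remove the conditioning. We have $\mathbb P_T(F_t\setminus\bigcup_{k<t}F_k)\le\mathbb E_{t-1}[\widetilde{\mathcal L}\mathbf 1_{F_t}]$. By Cauchy–Schwarz and (6), this is at most the $t$-th summand of (5).

Finally, the likelihood ratio of $\mathbb P_{T+1}$ to $\mathbb P_T$ is $\mathcal L_{x_0}$, the product of $p_{G_{T-1}}/p$ over the reports from $x_0$. Its truncated version $\widetilde{\mathcal L}_{x_0}$ has mean one and second moment at most $e^{N\varepsilon}\le1+\kappa^2$. The total variation distance is therefore
$$\mathbb E_T(1-\mathcal L_{x_0})_+\le\mathbb P_T\Big(\bigcup_tF_t\Big)+\frac12\mathbb E_T|1-\widetilde{\mathcal L}_{x_0}|\le\mathbb P_T\Big(\bigcup_tF_t\Big)+\frac\kappa2.\qquad∎$$

**Choice of parameters.** Take $z_t=\varepsilon$ for all $t\ge1$, and
$$n_0=\rho^{-3}\lceil4N^2/\varepsilon\rceil,\qquad n=mn_0,\qquad A=\lceil4Tn_0/\varepsilon\rceil,$$
with an integer $m\ge\Gamma'$. Part 1 of Lemma 1 gives $\pi_t=e^{-\varepsilon m/2}$. Since $e^{N\varepsilon}-1\le1$ and $nT/A\le\varepsilon m/4$, the sum in (5) is at most
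$$T\sqrt{Tmn_0AN}\;e^{-\varepsilon m/8}.$$
The numbers $n_0$, $A$ and $1/\varepsilon$ are bounded by fixed powers of $\Theta$. Hence $m=\lceil\Gamma'\Theta^{C}\rceil$ makes this sum at most $\kappa/2$ for a large enough $C$. After increasing $C$, the instance has at most $\Theta^C$ actions and $Tn+1\le\Gamma\Theta^C$ states. This proves part 1. ∎

## B Proof of Theorem 2

We use the following theorem of Marcus et al. (2018). For every $n$ and $d\ge3$, there are permutations $\sigma_1,\dots,\sigma_d$ of $[n]$ whose average permutation matrix $U$ has operator norm at most $\lambda=2\sqrt{d-1}/d$ on mean-zero vectors. Note that $1/d\le\lambda\le d^{-1/20}$.

Take $n=d^{2j}$ and $\mu_c(y)=U^j(y,c)$. Each $\mu_c$ is a probability law supported on at most $d^j$ points. The norm bound gives, for all $f:[n]\to[0,1]$,
$$\max_{y,c}\mu_c(y)\le2\lambda^j,\qquad\frac1n\sum_c\Big|\sum_y\{\mu_c(y)-\mu(y)\}f(y)\Big|\le\lambda^j.\tag{7}$$

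**The hard instances.** There are *hub* states $(i,0,c)$ for $0\le i\le T$, and *relay* states $(i,l,y)$ for $0\le i<T$ and $1\le l\le j$, with $c,y\in[n]$. Action $a$ takes the relay $(i,l,y)$ to $(i,l-1,\sigma_a(y))$. The hubs of layer 0 are absorbing. A hub of layer $i\ge1$ moves to $(i-1,j,y)$ with $y\sim\mu$, whatever the action. The pair $x_0$ leads to the root of a deterministic $d$-ary tree of depth $2j$ whose leaves are the hubs of layer $T$. Rewards are uniform on $[0,w]$, as in Appendix A.

Draw $c_0,\dots,c_T$ independently and uniformly from $[n]$. Switching on $c_0$ adds $1-w$ to the reward at $(0,0,c_0)$. For $i\ge1$, switching on $c_i$ makes the hub $(i,0,c_i)$ draw $y$ from $\mu_{c_{i-1}}$. Let $\mathbb P_k$ be the law with exactly $c_0,\dots,c_{k-1}$ on.

Every trajectory from $x_0$ is absorbed at time $1+2j+T(j+1)\le(T+2)(j+1)$. Under $\mathbb P_{T+1}$, it can be steered to $(0,0,c_0)$ surely. Under $\mathbb P_T$, it can get there only if some draw from $\mu$ lands in the support of the corresponding $\mu_{c_i}$. This has probability at most $Td^{-j}\le\kappa/2$. The values therefore differ by the stated amount.

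**One request.** Fix $1\le k\le T$, the values $c_0,\dots,c_{k-2}$, and one rollout or one summand of an (R1) report. Let $\delta(c_{k-1},c_k)$ be the total variation distance between its laws under $\mathbb P_k$ and $\mathbb P_{k+1}$.

The two laws differ only through a transition out of $(k,0,c_k)$. Let $h(c)$ be the probability that the request makes a transition out of $(k,0,c)$. It does not depend on the hidden indices, and $\sum_ch(c)\le1$. Given such a transition, let $W_c$ be the channel from the landing point $y$ to the report when $c_{k-1}$ is off. Switching on $c_{k-1}=c'$ matters only if the trajectory then reaches $(k-1,0,c')$. Call the probability of this event $h_c(y,c')$, so that $\sum_{c'}h_c(y,c')\le1$. Then
$$\delta(c',c)\le h(c)\Big[\|W_c\mu_{c'}-W_c\mu\|_{\rm TV}+\sum_y\{\mu_{c'}(y)+\mu(y)\}h_c(y,c')\Big].$$
Average over $c'$, and apply (7) with $f=W_c(o|\cdot)$. The average of the bracket is at most $\Gamma'\lambda^j/2+3\lambda^j\le4\Gamma'\lambda^j$. Thus the mean of $\delta$ is at most $4\Gamma'\lambda^j/n$.

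**All requests.** Let $e_k$ be the distance between $\mathbb P_k$ and $\mathbb P_{k+1}$ on the hidden indices and the first $k$ iterations. Then $e_0=0$. Let $X$ be the sum of $\delta$ over the requests of the first $k$ iterations. It is determined by the hidden indices and the first $k-1$ iterations. Under $\mathbb P_{k-1}$, the requests are independent of $(c_{k-1},c_k)$. Since $|\mathcal S|\le4nT(j+1)$,
$$\mathbb E_{k-1}X\le\beta:=16NdT(j+1)\Gamma'\lambda^j.$$
Couple the reports under $\mathbb P_k$ and $\mathbb P_{k+1}$ one at a time, and stop just before the running sum of $\delta$ would exceed $\sqrt\beta$. A disagreement before stopping has probability at most $\sqrt\beta$. Hence
$$e_k\le\sqrt\beta+\mathbb P_k(X>\sqrt\beta)\le e_{k-1}+2\sqrt\beta.$$
So $e_T\le2T\sqrt\beta$, which is at most $\kappa$ when the constant in the definition of $j$ is large enough. ∎

## C Proof of Theorem 3

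**Lemma 3.** *Let $|\mathcal A|=1$, $D\ge2$, $\delta\in(0,1)$ and $\ell_0=\log(2|\mathcal S|DH/\delta)$. Given a vector $g$, one can compute a vector $u$ with*
$$\|u-(I-\gamma P)^{-1}g\|_\infty\le3H\|g\|_\infty/D$$
*with probability at least $1-\delta$. This takes $K=1+\lceil\log|\mathcal S|/(2\log D)\rceil$ iterations and $C(DH)^6\ell_0^5$ samples per state. It uses only (R1) reports at tables bounded by one.*

*Proof.* By scaling, assume $\|g\|_\infty\le1$. Put
$$V=(I-\gamma P)^{-1}g,\qquad\beta=\frac1{2DH},\qquad\Lambda^2=C\ell_0,\qquad\tau=\frac\beta{3\Lambda},\qquad m=\lceil C\ell_0/\beta^4\rceil.$$

*Noisy products.* If $\|v\|_\infty\le\Lambda$, two independent batches of size $\lceil4\Lambda^2/\tau^2\rceil$ give
$$y=\Lambda\{\widehat{\mathcal T}(v/\Lambda)-\widehat{\mathcal T}(0)\}=\gamma Pv+\zeta.$$
Given the past, the entries of $\zeta$ are independent, centered and sub-Gaussian with variance proxy $\tau^2$. If $\|v\|_\infty>\Lambda$, the algorithm declares failure. For the analysis, we let it continue in that case with $\zeta=0$.

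*The algorithm.* Create $K$ groups of $m$ random vectors, called *probes*. Each probe starts at an independent $v_1\sim\mathcal N(0,I)$. In iteration $k=1,\dots,K$, do the following.

1. Obtain $y_k=\gamma Pv_k+\zeta_k$ for every probe in groups $k,\dots,K$.
2. Fit a stochastic matrix $P_k$. Its row $s$ minimizes the largest value of $|\gamma P_kv_k(s)-y_k(s)|$ over the probes of group $k$, which is a linear program. Put $\Phi_k=(I-\gamma P_k)^{-1}$.
3. For each probe in a later group, draw fresh $\xi\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,I)$, and set
$$v_{k+1}=\frac{\xi}{2H}\Phi_kg+D\,\Phi_k\big(y_k-\gamma P_kv_k+\tau Z\big).\tag{8}$$

The output is $u=\Phi_Kg$. The number of samples per state is at most $2K^2m\lceil4\Lambda^2/\tau^2\rceil\le C(DH)^6\ell_0^5$.

*The law of a probe.* Write $\Delta_k=\gamma(P-P_k)$. Define norms by $\|b\|_{(1)}=\|b\|_2$ and
$$\|b\|_{(k+1)}^2=\frac{(b^\top\Phi_kg)^2}{4H^2}+D^2\|\Delta_k^\top\Phi_k^\top b\|_{(k)}^2+D^2\tau^2\|\Phi_k^\top b\|_2^2.\tag{9}$$
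The matrices $P_1,\dots,P_{k-1}$ depend only on groups $1,\dots,k-1$. Conditionally on those groups, the vectors $v_k$ in the remaining groups are i.i.d., and for every $b$,
$$\mathbb E(b^\top v_k)^2\ge\|b\|_{(k)}^2,\qquad\mathbb Ee^{b^\top v_k}\le e^{\|b\|_{(k)}^2}.\tag{10}$$
Both bounds follow by induction from (8), in which $y_k-\gamma P_kv_k=\Delta_kv_k+\zeta_k$. For the first, the terms containing $\xi$, $v_k$, $\zeta_k$ and $Z$ are orthogonal. For the second, integrate out $\xi$, $Z$ and $\zeta_k$ given $v_k$. Each of $\tau Z$ and $\zeta_k$ contributes at most half of the last term of (9) to the exponent.

*The fitted rows are accurate.* Let $\mathbf e_s$ be the coordinate vectors. We claim that, with probability at least $1-\delta$, no failure is declared and, for all $k\le K$ and $s$,
$$\|\mathbf e_s\|_{(k)}\le1,\qquad\|\Delta_k^\top\mathbf e_s\|_{(k)}\le\beta.\tag{11}$$
The first inequality holds for $k=1$. Suppose that it holds for $k$, and condition on the earlier groups. By (10), the entries of $v_k$ are sub-Gaussian with variance proxy 2. We use sub-Gaussian tails, Bernstein's inequality for products of two such entries, and a union bound. With probability at least $1-\delta/K$:

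- all remaining probes satisfy $\|v_k\|_\infty\le\Lambda$;
- all probes of group $k$ satisfy $\|\zeta_k\|_\infty\le\Lambda\tau$;
- the average of $v_kv_k^\top$ over group $k$ is within $\beta^2/8$ of $\Xi=\mathbb Ev_kv_k^\top$ in every entry.

On this event, the true row has objective value at most $\Lambda\tau$ in step 2. Thus $b=\Delta_k^\top\mathbf e_s$ satisfies $|b^\top v_k|\le2\Lambda\tau=2\beta/3$ on group $k$. Since $\|b\|_1\le2$, the first bound in (10) gives
$$\|b\|_{(k)}^2\le b^\top\Xi b\le4\beta^2/9+\beta^2/2\le\beta^2.$$
The rows of $\Phi_k$ have $\ell_1$-norm $H$. Hence (9) gives $\|\mathbf e_s\|_{(k+1)}^2\le1/4+D^2H^2(\beta^2+\tau^2)\le1$, which completes the induction.

*The probes align with the value function.* Let $\omega_k$ be the smallest number such that $|b^\top V|\le\omega_k\|b\|_{(k)}$ for all $b$. Then $\omega_1\le H\sqrt{|\mathcal S|}$. The identity
$$V=\Phi_kg+\Phi_k\Delta_kV\tag{12}$$
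and (9) give
$$|b^\top V|\le|b^\top\Phi_kg|+\omega_k\|\Delta_k^\top\Phi_k^\top b\|_{(k)}\le(2H+\omega_k/D)\|b\|_{(k+1)}.$$
Therefore $\omega_K\le4H+H\sqrt{|\mathcal S|}/D^{K-1}\le5H$. By (11) and (12),
$$\|V-\Phi_Kg\|_\infty\le H\omega_K\beta\le3H/D.\qquad∎$$

**Part 1.** Take $D=N^{1/7}$ and $\delta=\alpha/8$. When $N\ge(CH\ell)^C$, Lemma 3 uses at most $N/8$ samples per state. Start from $V_0=0$. For $i=0,1,2,3$, spend one iteration with batch size $\lfloor N/8\rfloor$ on $g_i=\widehat{\mathcal T}(V_i)-V_i$. Obtain $u_i$ from Lemma 3, and let $V_{i+1}$ be $V_i+u_i$ clipped to $[0,H]$. This takes $4(K+1)\le12+14\log|\mathcal S|/\log N$ iterations.

Let $\widehat P$ be the empirical kernel of the batch used for $g_i$. Put $E_i=\|V_i-V^*\|_\infty$ and $Z_i=(\widehat{\mathcal T}-\mathcal T)V^*$. Then
$$V_i+(I-\gamma P)^{-1}g_i-V^*=(I-\gamma P)^{-1}\{Z_i+\gamma(\widehat P-P)(V_i-V^*)\}.$$
Let $\varsigma(s)$ be the standard deviation of $\gamma V^*(S')$ given $s$. Since $\gamma PV^*=V^*-r$, we have $\varsigma^2\le\gamma P(V^*)^2-(V^*)^2+2H$ entrywise. It follows that $(I-\gamma P)^{-1}\varsigma^2\le2H^2$. By Cauchy–Schwarz, $(I-\gamma P)^{-1}\varsigma\le\sqrt{2H^3}$. This is the total variance argument of Azar et al. (2013).

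The inequalities of Bernstein and Hoeffding give, with probability at least $1-\alpha/8$,
$$|Z_i|\le C(1+\varsigma)\sqrt{\ell/N}+CH\ell/N,\qquad\|(\widehat P-P)(V_i-V^*)\|_\infty\le CE_i\sqrt{\ell/N}.$$
In particular, $\|g_i\|_\infty\le2E_i+CH\sqrt{\ell/N}$. Adding the error of Lemma 3 and using $N\ge(CH\ell)^C$, we obtain
$$E_{i+1}\le C\sqrt{H^3\ell/N}+N^{-1/8}E_i.$$
Since $E_0\le H$, the output $\widehat V=V_4$ has the stated error with probability at least $1-\alpha$.

**Part 2.** Use the instances of Appendix A with $A=1$. Every channel now has batch size one. Take $z_t=\varepsilon\{\rho^2/(4NT)\}^{T-t}$ for $t\ge1$, so that $NTz_{t-1}\le\rho^2z_t/4$. By part 2 of Lemma 1, each bracket in (5) is at most
$$TnN\exp\big(\Gamma'/2-z_t\rho^2n/2+NnTz_{t-1}\big)\le TnN\exp\big(\Gamma'/2-z_1\rho^2n/4\big).$$
We have $1/(z_1\rho^2)\le\Theta^{CT}$. With a larger constant $C$, the choice $n=\rho^{-1}\lceil\Gamma'\Theta^{CT}\rceil$ therefore makes (5) at most $\kappa$. ∎

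## D Proof of Theorem 4

Write $\mathcal E_t=Q_t-Q^*$, and let $\delta\in(0,1)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, for all $t$,
$$\|\mathcal E_t\|_\infty\le\gamma\|\mathcal E_{t-1}\|_\infty+H\sqrt{\log\{C|\mathcal S||\mathcal A|(1+|t-T_0|)^2/\delta\}/B_t}.$$
We have $\gamma^{T_0}\le N^{-1/2}$, and $\gamma^{T_0-t}B_t^{-1/2}\le\gamma^{(T_0-t)/2}\sqrt{H/B}$ for $t\le T_0$. Summing gives
$$\max_{T_0\le t\le T_0+M}\|\mathcal E_t\|_\infty\le C_\gamma\sqrt{\log(2|\mathcal S||\mathcal A|M/\delta)/B},\tag{13}$$
where $C_\gamma$ depends only on $\gamma$. This proves part 1.

For part 2, (13) shows that, with probability tending to one, the greedy policy of $Q_t$ is optimal for all $t\ge T_0$. On this event, for $t>T_0$,
$$\mathcal E_t=\gamma P^*\mathcal E_{t-1}+Z_t+\zeta_t,$$
where $Z_t=(\widehat{\mathcal T}_t-\mathcal T)Q^*$ and $\zeta_t=\gamma(\widehat P_t-P)(\max_aQ_{t-1}(\cdot,a)-V^*)$. The batches are fresh, so Hoeffding's inequality and (13) give $\max_t\|\zeta_t\|_\infty=O_{\mathbb P}(\log M/B)$. Summing over $t$,
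$$(I-\gamma P^*)\sum_{i=1}^k\mathcal E_{T_0+i}=\sum_{i=1}^kZ_{T_0+i}+\gamma P^*(\mathcal E_{T_0}-\mathcal E_{T_0+k})+\sum_{i=1}^k\zeta_{T_0+i}.$$
Multiply by $\sqrt{B/M}$, which is asymptotic to $\sqrt N/M$. Uniformly in $k\le M$, the last two terms become
$$O_{\mathbb P}\big(\sqrt{\log M/M}+\sqrt{M/B}\,\log M\big)=o_{\mathbb P}(1).$$
The first term becomes $(BM)^{-1/2}$ times a sum of $kB$ centered i.i.d. vectors with covariance $\Sigma$. Donsker's theorem gives the FCLT, and the continuous mapping theorem gives the pivot. ∎
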